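\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Xb}{\bar{\mathbf{X}}}
\newcommand{\Yb}{\bar{\mathbf{Y}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\W}[1]{\mathbf{W}_{\mathrm{#1}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Ordinary Least Squares is a Fixed-Weight Transformer\\ of Depth $\lceil\log_3(2k+1)\rceil$}
\author{Claude}
\date{Autonomous unpublished manuscript}

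\begin{document}
\maketitle

\begin{abstract}
A single linear attention layer reproduces Ordinary Least Squares (OLS) when its weights are computed from the dataset. Can one set of weights serve all datasets, and how many layers does this take? We answer both questions exactly. A Linear Transformer of polynomial width whose output head performs one division computes OLS on every full-rank dataset with $k$ features in $\lceil\log_3(2k+1)\rceil$ layers. At any smaller depth $L$, the division does not improve the worst case at all. Over covariance spectra in $[1,\kappa]$, the best relative error is then exactly $1/T_{(3^L-1)/2}\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_j$ is the Chebyshev polynomial. With a linear head, the same value is optimal at every depth, and width $3k+3$ with two attention heads per layer attains it. The known depth bounds $\Omega(\log\kappa)$ and $O(\log\kappa+\log\log(1/\varepsilon))$ for accuracy $\varepsilon$ are thereby replaced by an equality. We then determine the least possible sensitivity to covariance shift, and show that OLS is a limit of Softmax Transformers of one fixed size.
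\end{abstract}

\section{Introduction}
\label{sec:intro}

Transformers~\cite{vaswani} can solve statistical problems presented in their context, and linear regression is the basic test of what their forward pass computes. Tan and Zhao~\cite{tanzhao} showed that for each dataset $(\X,\Y)$ there is a single-layer Linear Transformer whose output is the OLS fit. Their weights contain the inverse square root of the covariance matrix and the regression coefficients. The regression is therefore solved when the weights are chosen, and they observe that the prediction is distorted once the covariance changes.

Work on weights that do not depend on the data has mostly produced approximations. Attention layers can run gradient descent and preconditioned variants of it~\cite{vonoswald,ahn,bai}. They can also run second-order iterations, which reach accuracy $\varepsilon$ on spectra in $[1,\kappa]$ with $O(\log\kappa+\log\log(1/\varepsilon))$ layers~\cite{fu,giannou,vladymyrov,lutz}. Gatmiry et al.~\cite{gatmiry} proved that constant accuracy requires $\Omega(\log\kappa)$ layers, and implemented Chebyshev iteration in $O(\sqrt\kappa\log(1/\varepsilon))$ layers. Toward a closed form, Aky\"urek et al.~\cite{akyurek} approximated division by layer normalization, and Hagiwara~\cite{hagiwara} used this device for regression on one variable. Most recently, Gai, Li and Zhang~\cite{gai} proved that linear attention represents every map $\X\mapsto\X P(\X\T\X)$, with $P$ a matrix-valued polynomial of degree $R$, at the optimal depth $\lceil\log_3(2R+1)\rceil$. Their width grows with the total length of a Lie decomposition of $P$, and is at least $2R+1$ times the input dimension. OLS itself is not a polynomial map.

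This paper exchanges the quantifiers in the theorem of~\cite{tanzhao} and determines the exact cost of doing so. If width is ignored, our two upper bounds could also be obtained by applying the method of~\cite{gai} to suitable polynomials. What is new is the narrow constructions and a matching lower bound that survives normalization of the output. There are three contributions.

\textbf{1. The exact law of depth and accuracy.} We construct one network, of width at most $(k+2)^4$, that equals OLS on all full-rank data, and we prove that its depth is the least possible. For every depth we find the optimal error, both with and without a final division. The optimal division-free network has width $3k+3$ regardless of depth. Each of its layers asymptotically triples the number of correct digits, whereas a second-order step doubles it.

\textbf{2. The limits of slow memory.} We determine how accurately any network of a given depth can predict when its weights store a reference covariance and the context departs from it.

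\textbf{3. Passage to standard components.} We show that the division can be supplied by normalized attention when the model has an intercept. We also show that a Softmax Transformer with a final normalization converges to OLS while its depth and width stay fixed.

Sections~\ref{sec:main}, \ref{sec:memory} and~\ref{sec:standard} treat these points in turn, and Section~\ref{sec:conclusion} concludes.

\section{Main Theorem: OLS as a Fixed-Weight Linear Transformer}
\label{sec:main}

\subsection{Theorem Statement}

Let $\X\in\R^{n\times k}$ have full column rank, let $\Y\in\R^n$, and let $\z\in\R^k$ be a query. Write
\[
\Sig=\tfrac1n\X\T\X,\qquad \bb=(\X\T\X)^{-1}\X\T\Y,\qquad \hat\Y=\X\bb .
\]
The prompt has one row for each example and one row for the query:
\[
\m S=[\,\m 1\ \ \Xb\ \ \Yb\,]\in\R^{(n+1)\times(k+2)},\qquad
\Xb=\begin{bmatrix}\X\\ \z\T\end{bmatrix},\qquad
\Yb=\begin{bmatrix}\Y\\0\end{bmatrix}.
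\]
As in~\cite{ahn,vladymyrov,gatmiry}, only the examples serve as keys and values. For matrices with $n+1$ rows we therefore put $\ip{\m A}{\m B}=\frac1n\m A\T\diag(1,\dots,1,0)\,\m B$. A \emph{Linear Transformer} of depth $L$ and width $d$ starts from $\m H_0=\m S\W E\in\R^{(n+1)\times d}$ and computes
\begin{equation}
\label{eq:layer}
\m H_{l+1}=\Big(\m H_l+\sum_h\underbrace{\m H_l\W Q^{l,h}\,\ip{\m H_l\W K^{l,h}}{\m H_l\W V^{l,h}}}_{\text{attention head}}\Big)\,\W{FFN}^l,\qquad 0\le l<L.
\end{equation}
This is the layer of~\cite{tanzhao} with several heads and a residual connection. We consider two output heads, with $\W P,\W D\in\R^d$ and division taken row by row:
\[
\text{linear head: }\ \mathrm{Output}=\m H_L\W P,\qquad\qquad
\text{ratio head: }\ \mathrm{Output}=\frac{\m H_L\W P}{\m H_L\W D}.
\]
A linear head is a special ratio head, since the constant column can be carried to the last layer.

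For $\kappa>1$, let $\mathcal C_\kappa$ be the set of all $(\X,\Y,\z)$ with $\I\preceq\Sig\preceq\kappa\I$. The \emph{error} of a network is the least $\varepsilon$ such that
\begin{equation}
\label{eq:error}
|\mathrm{Output}_{n+1}-\z\T\bb|\le\varepsilon\,\|\z\|\,\|\bb\|\qquad\text{on }\mathcal C_\kappa .
\end{equation}
This is the criterion of~\cite{vladymyrov,gatmiry}. The error is infinite if no such $\varepsilon$ exists, or if the denominator of $\mathrm{Output}_{n+1}$ vanishes somewhere on $\mathcal C_\kappa$. Minima over networks range over all widths, all numbers of heads and all weights. Finally, let $T_j$ be the Chebyshev polynomial, $T_j(\cos\theta)=\cos j\theta$, and set
\[
N_L=\frac{3^L-1}{2},\qquad
\varepsilon_L=\frac{1}{T_{N_L}\big(\frac{\kappa+1}{\kappa-1}\big)}\le 2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{N_L}.
\]

\begin{theorem}
\label{thm:main}
Let $n\ge k\ge1$, $L\ge1$ and $\kappa>1$.
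\begin{enumerate}
\item[(a)] If $3^L\ge2k+1$, there is a depth-$L$ network with a ratio head such that
\[
\mathrm{Output}=\begin{bmatrix}\X(\X\T\X)^{-1}\X\T\Y\\ \z\T\bb\end{bmatrix}
\]
for every $\X$ of full column rank, every $\Y$ and every $\z$. It has width at most $(k+2)^4$ and $k(k+2)^2$ attention heads in total. Its weights depend neither on the data nor on $n$.
\item[(b)] If $3^L<2k+1$, the minimum error of a depth-$L$ network with a ratio head is exactly $\varepsilon_L$. If moreover $n>k$, no such network returns $\hat\Y$ in its first $n$ rows on all full-rank datasets.
\item[(c)] For all $k$ and $L$, the minimum error of a depth-$L$ network with a linear head is exactly $\varepsilon_L$. It is attained with width $3k+3$, two attention heads per layer, and weights independent of $n$. Every network of width less than $k$ has error at least $1$.
\end{enumerate}
\end{theorem}

Part (a) is the conclusion of~\cite{tanzhao} with the weights chosen before the data. Parts (b) and (c) show that neither the extra layers nor the division can be avoided. In particular, one layer suffices only when $k=1$.

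Since $T_j(x)=\cosh(j\arcosh x)$ for $x\ge1$, the least depth that achieves error $\varepsilon\in(0,1)$ is
\begin{equation}
\label{eq:depth}
L_{\rm linear}=\lceil\log_3(1+2\nu)\rceil,\qquad
L_{\rm ratio}=\lceil\log_3(1+2\min\{\nu,k\})\rceil,\qquad
\nu=\frac{\arcosh(1/\varepsilon)}{\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}} .
\end{equation}
For $\kappa\ge2$ and $\varepsilon\le\frac12$, this gives $L_{\rm linear}=\frac12\log_3\kappa+\log_3\ln(1/\varepsilon)+O(1)$.

\subsection{Theoretical Proof}

We first build the two networks and then prove the lower bounds. Throughout, $N=N_L$. Thus $3^L=2N+1$, and the condition in (a) reads $N\ge k$. Note also that $N_0=0$ and $N_{l+1}=3N_l+1$.

\medskip\noindent
\textbf{Division-free decomposition of the inverse covariance.}
We use the Faddeev--LeVerrier recursion, which also underlies Csanky's parallel matrix inversion~\cite{csanky}:
\begin{equation}
\label{eq:fl}
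\m M_0=\I,\qquad \m M_j=\tfrac1j\tr(\Sig\m M_{j-1})\,\I-\Sig\m M_{j-1}\qquad(1\le j\le k).
\end{equation}
Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues of $\Sig$. By induction, $\m M_j=\sum_{i=0}^j(-1)^ie_{j-i}\Sig^i$, because Newton's identities give $\tr(\Sig\m M_{j-1})=je_j$. The Cayley--Hamilton theorem says that $\m M_k=\m 0$. Hence
\begin{equation}
\label{eq:adj}
\m M_{k-1}=\Delta\,\Sig^{-1},\qquad \Delta=\det\Sig>0 .
\end{equation}

Put $D=k+2$ and $\m G=\ip{\m S}{\m S}$, and let $\Lambda$ be the operator $\m M\mapsto\m G\m M$ on $\R^{D\times D}$. A \emph{word of length $m$} is an operator
\[
\Phi=C_m\Lambda C_{m-1}\Lambda\cdots C_1\Lambda C_0,
\]
where the $C_j$ are linear operators on $\R^{D\times D}$ that do not depend on the data. Since $\m G$ is symmetric, $\Lambda$ is self-adjoint for the Frobenius inner product. The adjoint $\Phi^*$ is therefore a word of the same length.

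Let $\boldsymbol\Pi=\diag(0,\I_k,0)$. Take $C_0$ to be the identity, and
\[
C_j(\m M)=\tfrac1j\tr(\boldsymbol\Pi\m M\boldsymbol\Pi)\,\boldsymbol\Pi-\boldsymbol\Pi\m M\boldsymbol\Pi\qquad(1\le j<k).
\]
By~\eqref{eq:fl}, the word $C_{k-1}\Lambda\cdots\Lambda C_0$ sends $\boldsymbol\Pi$ to $\diag(0,\m M_{k-1},0)$. Apply $\Lambda$ once more. By~\eqref{eq:adj}, the result has central block $\Delta\I$ and last row $(0,\Delta\bb\T,0)$. Both $\Delta$ and $\Delta\bb$ can thus be read off by a fixed linear map. Let $C_k$ write $(0,\Delta\bb\T,0)\T$ in the first column, $(\Delta,0,\dots,0)\T$ in the second, and zeros elsewhere. We obtain a word $\Phi$ of length $k$ with
\begin{equation}
\label{eq:cramer}
\m S\,\Phi(\boldsymbol\Pi)=\big[\ \underbrace{\Delta\,\Xb\bb}_{\text{numerator}}\ \ \underbrace{\Delta\,\m 1}_{\text{denominator}}\ \ \m 0\ \cdots\ \m 0\ \big].
\end{equation}

\medskip\noindent
\textbf{Realization by attention.}
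The queries, keys and values of a layer can each carry one third of a word. A balanced ternary recursion is also used in~\cite{gai}. Here it acts on operators, so the determinant is never expanded into a sum of products.

\begin{lemma}
\label{lem:word}
Let $\Phi$ be a word of length $m\le N_L$, where $L\ge0$. There is a depth-$L$ network of width $D+mD^3$, with $mD^2$ heads in total, such that for each fixed $\m E\in\R^{D\times D}$ the columns of $\m S\Phi(\m E)$ are fixed linear combinations of the columns of $\m H_L$. It has $\m H_0=[\m S\ \m 0]$ and $\W{FFN}^l=\I$, and it never changes its first $D$ columns. Its weights depend only on $L$ and the $C_j$.
\end{lemma}

\begin{proof}
We use induction on $L$. If $m=0$, which includes the case $L=0$, then $\Phi(\m E)$ is a constant matrix and no head is needed. Otherwise write $m-1=m_1+m_2+m_3$ with $0\le m_i\le N_{L-1}$, and factor $\Phi=\Phi_1\Phi_2\Lambda\Phi_3$ with $\Phi_i$ of length $m_i$. In the first $L-1$ layers, run the networks for $\Phi_1$, $\Phi_2^*$ and $\Phi_3$ side by side, sharing the columns of $\m S$.

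Let $\m E_{uv}$ be the matrix units. The $(u,v)$ entry of $\Phi_2\Lambda\Phi_3(\m E)$ equals
\[
\tr\big(\Phi_2^*(\m E_{uv})\T\,\m G\,\Phi_3(\m E)\big)=\tr\ip{\m S\Phi_2^*(\m E_{uv})}{\m S\Phi_3(\m E)} .
\]
Write $[\,\cdot\,]_i$ for the $i$th column. Linearity of $\Phi_1$ gives
\[
[\m S\Phi(\m E)]_i=\sum_{j=1}^D\ \sum_{u,v}\
\underbrace{[\m S\Phi_1(\m E_{uv})]_i}_{\text{query}}\
\big\langle\underbrace{[\m S\Phi_2^*(\m E_{uv})]_j}_{\text{key}},\
\underbrace{[\m S\Phi_3(\m E)]_j}_{\text{value}}\big\rangle .
\]
Reserve $D^3$ further columns, initially zero, indexed by the pairs $(\m E,i)$ with $\m E$ a matrix unit. In the last layer use one head for each pair $(i,j)$. Its query and key columns, indexed by $(u,v)$, are those displayed. For each matrix unit $\m E$, its value map places $[\m S\Phi_3(\m E)]_j$ in column $(\m E,i)$. By induction, all of these are fixed linear combinations of the columns of $\m H_{L-1}$.

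After this layer, column $(\m E,i)$ holds $[\m S\Phi(\m E)]_i$. General $\m E$ follows by linearity. We have used $D+(m-1)D^3+D^3$ columns and $(m-1)D^2+D^2$ heads.
\end{proof}

Apply Lemma~\ref{lem:word} to the word in~\eqref{eq:cramer}, and let $\W P$ and $\W D$ extract the numerator and the denominator. The output is $\Xb\bb$, and the width is $D+kD^3\le(k+2)^4$. This proves (a). We call this network the \emph{Cramer-Transformer}.

\medskip\noindent
\textbf{Tripling a Chebyshev polynomial at constant width.}
We next build the network in (c). Put
\[
\sigma=\frac{\kappa+1}{\kappa-1},\qquad \mu=\frac{2}{\kappa-1},\qquad t_j(\lambda)=T_j(\sigma-\mu\lambda).
\]
Then $|t_j|\le1$ on $[1,\kappa]$ and $t_N(0)=1/\varepsilon_L$. We use the standard identities $t_{3j}=T_3(t_j)$ and $2t_it_j=t_{i+j}+t_{i-j}$ for $i\ge j$. We also use the following consequence of $T_3(t)=4t^3-3t$:
\begin{equation}
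\label{eq:squares}
T_3(a)-T_3(t)=(a-t)\big[(2t+a)^2+3(a^2-1)\big].
\end{equation}
For $a>1$ the bracket is a sum of two squares. We will therefore keep two feature blocks and treat them as the real and imaginary parts of one complex block. A related nesting of Chebyshev polynomials by complex phases occurs in fixed-point quantum search~\cite{yoder}.

Define the operator $K\m v=\Xb\ip{\Xb}{\m v}$ on $\R^{n+1}$, acting on matrices column by column. For $j\ge1$ we have $K^j\m v=\Xb\Sig^{j-1}\ip{\Xb}{\m v}$. Hence, for every real polynomial $f$,
\begin{equation}
\label{eq:calc}
f(K)\Xb=\Xb f(\Sig),\qquad f(K)\Xb\,\ip{f(K)\Xb}{\m v}=Kf(K)^2\m v .
\end{equation}

The state is $[\Xb\ \m A\ \m B\ \m p\ \m q\ \m r]$, where $\m A,\m B$ have $k$ columns each and $\m p,\m q,\m r$ are single columns. The embedding sets
\[
\m A=\sqrt\mu\,\Xb,\qquad \m B=\m 0,\qquad \m p=\m r=\Yb,\qquad \m q=\m 0 .
\]
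To pass from $\m H_l$ to $\m H_{l+1}$, let $M=3^l$, $a=t_M(0)>1$ and $\gamma=\sqrt{3(a^2-1)}$. Define
\[
J\m v=a\m v-\m A\ip{\m A}{\m v}-\m B\ip{\m B}{\m v}.
\]
Keep $\Xb$ unchanged, and update the other blocks simultaneously by
\begin{equation}
\label{eq:update}
\begin{gathered}
\m A'=(2J+a)\m A-\gamma\m B,\qquad \m B'=\gamma\m A+(2J+a)\m B,\\
\m p'=2J\m p-\m q,\qquad \m q'=2J\m q-\m p,\qquad \m r'=2J\m r-(\sigma-\mu K)\m p-\m q .
\end{gathered}
\end{equation}

This update is one layer with two heads. The first head has queries and keys $[\m A\ \m B]$ and values $-2[\m 0\ \m A\ \m B\ \m p\ \m q\ \m r]$. The second has queries and keys $\Xb$ and values $[\m 0\ \cdots\ \m 0\ \mu\m p]$. The remaining terms have the form $\m H_l\m F$, where $\m F$ is a constant block triangular matrix with determinant $2a(4a^2-1)(9a^2+\gamma^2)^k\ne0$. Taking $\W{FFN}^l=\m F$ and multiplying both value matrices on the right by $\m F^{-1}$ gives the form~\eqref{eq:layer}.

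\begin{lemma}
\label{lem:cheb}
After $l$ layers there are real polynomials $f,g$ such that
\begin{gather}
\m A=f(K)\Xb,\qquad \m B=g(K)\Xb,\qquad \lambda\big(f(\lambda)^2+g(\lambda)^2\big)=t_{3^l}(0)-t_{3^l}(\lambda),\label{eq:inv1}\\
\m r=\m p+t_1(K)\m q=t_{N_l}(K)\Yb,\qquad t_1(K)\m p+\m q=t_{N_l+1}(K)\Yb.\label{eq:inv2}
\end{gather}
\end{lemma}

\begin{proof}
Both statements hold for $l=0$, with $f=\sqrt\mu$ and $g=0$. Assume them for $l$. By~\eqref{eq:calc} and~\eqref{eq:inv1}, $J=t_M(K)$. Hence $\m A'$ and $\m B'$ correspond to the polynomials
\[
\tilde f=(2t_M+a)f-\gamma g,\qquad \tilde g=\gamma f+(2t_M+a)g .
\]
By~\eqref{eq:squares},
\[
\lambda(\tilde f^2+\tilde g^2)=(a-t_M)\big[(2t_M+a)^2+\gamma^2\big]=t_{3M}(0)-t_{3M},
\]
which is~\eqref{eq:inv1} for $l+1$. Now write $j=N_l$, so that $M=2j+1$. With all polynomials evaluated at $K$,
\begin{align*}
\m r'=\m p'+t_1\m q'&=2t_M(\m p+t_1\m q)-(t_1\m p+\m q)=(2t_Mt_j-t_{j+1})\Yb=t_{3j+1}\Yb,\\
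t_1\m p'+\m q'&=2t_M(t_1\m p+\m q)-(\m p+t_1\m q)=(2t_Mt_{j+1}-t_j)\Yb=t_{3j+2}\Yb .
\end{align*}
Since $N_{l+1}=3j+1$, this is~\eqref{eq:inv2} for $l+1$.
\end{proof}

The last entry of $\Yb$ is zero, and $K^j\Yb=\Xb\Sig^j\bb$ for $j\ge1$. After $L$ layers, the last entry of $\m r$ is therefore $\z\T(t_N(\Sig)-t_N(0)\I)\bb$. The linear head that returns $-\varepsilon_L\m r$ gives
\begin{equation}
\label{eq:output}
\mathrm{Output}_{n+1}=\z\T\bb-\varepsilon_L\,\z\T t_N(\Sig)\bb .
\end{equation}
On $\mathcal C_\kappa$ we have $\|t_N(\Sig)\|\le1$, so the error is at most $\varepsilon_L$. This proves the upper bounds in (b) and (c). We call this network the \emph{Chebyshev-Transformer}. Its feed-forward matrices are invertible, so a change of basis in each layer turns it into an attention-only network of the same size.

\medskip\noindent
\textbf{Lower bound for the linear head.}
The entries of $\m H_0$ are affine in the data, and each layer is cubic. Every entry of $\m H_L$ is thus a polynomial in $(\X,\Y,\z)$ of degree at most $3^L=2N+1$. This degree count is known~\cite{gai}, and the argument of this step sharpens the scaling argument of~\cite{gatmiry}.

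Let $1=\lambda_0<\dots<\lambda_N=\kappa$ be defined by $\sigma-\mu\lambda_i=\cos(i\pi/N)$, so that $t_N(\lambda_i)=(-1)^i$. For every polynomial $f$ of degree at most $N$, Lagrange interpolation gives
\begin{equation}
\label{eq:lagrange}
f(0)=\sum_{i=0}^Nw_if(\lambda_i),\qquad w_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.
\end{equation}
The sign of $w_i$ is $(-1)^i$. Taking $f=t_N$ shows that $\sum_i|w_i|=1/\varepsilon_L$.

Suppose that a network with a linear head has error $\varepsilon$. Fix $\X_0$ with $\X_0\T\X_0=n\I$ and a unit vector $\m e\in\R^k$. Let $P(x,y,s)$ be the output at the query on the instance $(x\X_0,\,y\X_0\m e,\,s\m e)$, for which $\bb=(y/x)\m e$. The part of $P$ that is odd in each variable is
\[
\frac18\sum_{\eta\in\{\pm1\}^3}\eta_1\eta_2\eta_3\,P(\eta_1x,\eta_2y,\eta_3s)=xys\,Q(x^2,y^2,s^2),\qquad \deg Q\le N-1 .
\]
Take $x=y=\sqrt\lambda$ with $\lambda\in[1,\kappa]$, and $s=1$. By~\eqref{eq:error}, each of the eight summands lies within $\varepsilon$ of $1$. Thus $f(\lambda)=1-\lambda Q(\lambda,\lambda,1)$ satisfies $|f|\le\varepsilon$ on $[1,\kappa]$. Since $\deg f\le N$ and $f(0)=1$, equation~\eqref{eq:lagrange} gives $1\le\varepsilon/\varepsilon_L$.

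If the width is less than $k$, there is a unit vector $\z$ such that the queries $\z$ and $-\z$ have the same embedding. With $\X=\X_0$ and $\Y=\X_0\z$, their targets are $1$ and $-1$, so the error is at least $1$. This completes (c).

\medskip\noindent
\textbf{Lower bound for the ratio head.}
The scaling argument no longer applies, because a denominator can undo a change of scale. We show instead that below the critical depth the numerator cannot even have the correct sign.

\begin{lemma}
\label{lem:sign}
Let $N<k\le n$, and let $P(\X,\Y,\z)$ be any real polynomial of degree at most $2N+1$. There is an instance in $\mathcal C_\kappa$ with $\Y=\X\bb$ and $\|\z\|=\|\bb\|=1$ such that
\[
|\z\T\bb|=\varepsilon_L\qquad\text{and}\qquad (\z\T\bb)\,P(\X,\Y,\z)\le0 .
\]
\end{lemma}

The spectrum used in the proof is the classical worst case for Krylov methods~\cite{greenbaum}. Rotations of such spectra give lower bounds on the number of matrix--vector products~\cite{nemirovsky,chewi,shamir}. Those bounds do not apply here, since one attention layer can form all of $\Sig$. We reduce to Krylov spaces by averaging the polynomial over a group, a technique familiar from~\cite{minsky,kunisky}.

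We need the first fundamental theorem for the orthogonal group~\cite{weyl}: \emph{every $O(m)$-invariant tensor in $(\R^m)^{\otimes r}$ is a linear combination of the tensors with entries $\prod_{\{u,v\}\in\pi}\delta_{i_ui_v}$, where $\pi$ ranges over the perfect matchings of $\{1,\dots,r\}$.} In particular, such a tensor is zero when $r$ is odd.

\begin{proof}
Since $N+1\le k\le n$, we can choose $\X$ with $\Sig=\diag(\lambda_0,\dots,\lambda_N,1,\dots,1)$. Index coordinates from $0$ and put
\[
\beta_i=\sqrt{\varepsilon_L|w_i|},\qquad z_i=(-1)^i\beta_i\qquad(0\le i\le N),
\]
with all other coordinates zero. Let $\Y=\X\bb$. Both $\bb$ and $\z$ are unit vectors, and $\z\T\Sig^j\bb=\varepsilon_L\sum_iw_i\lambda_i^j$. By~\eqref{eq:lagrange}, $\z\T\bb=\varepsilon_L$ and
\begin{equation}
\label{eq:krylov}
\z\T(\X\T\X)^j\X\T\Y=n^{j+1}\,\z\T\Sig^{j+1}\bb=0\qquad(0\le j\le N-1).
\end{equation}

Let $\m U\in O(k)$ and $\m V\in O(n)$ be independent and Haar distributed. The instances
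\[
\omega_\pm=(\m V\X\m U,\ \m V\Y,\ \pm\m U\T\z)
\]
are noiseless and lie in $\mathcal C_\kappa$. They have coefficient vector $\m U\T\bb$ and targets $\pm\varepsilon_L$. We claim that
\begin{equation}
\label{eq:equal}
\mathbb E\,P(\omega_+)=\mathbb E\,P(\omega_-).
\end{equation}

It suffices to treat a monomial of degrees $a,b,c$ in $\X,\Y,\z$, where $a+b+c\le2N+1$. If $c$ is even, the monomial has the same value at $\omega_+$ and $\omega_-$. Suppose that $c$ is odd. Up to sign, its value at $\omega_\pm$ is the contraction of $\X^{\otimes a}\otimes\Y^{\otimes b}\otimes\z^{\otimes c}$ with two tensors. One is a tensor product of $a+b$ rows of $\m V$, and the other is a tensor product of $a+c$ columns of $\m U$. These tensors are independent, and their expectations are invariant under $O(n)$ and $O(k)$, respectively.

By the first fundamental theorem, the expected value of the monomial is a linear combination of contractions of the following kind. The sample indices of the factors $\X$ and $\Y$ are matched in pairs, and so are the feature indices of the factors $\X$ and $\z$. View such a contraction as a multigraph whose vertices are the factors and whose edges are the matched pairs. Each $\X$ has degree two, and each $\Y$ or $\z$ has degree one. The components are thus cycles and paths, and the contraction is the product of their values.

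Because $c$ is odd, some path has $\z$ at one end and $\Y$ at the other. Feature and sample indices alternate along this path, so its value is $\z\T(\X\T\X)^j\X\T\Y$ for some $j\ge0$. The path has $2j+3\le2N+1$ vertices, so $j\le N-1$, and its value is zero by~\eqref{eq:krylov}. The monomial therefore has expectation zero at both $\omega_+$ and $\omega_-$. This proves~\eqref{eq:equal}.

By~\eqref{eq:equal}, we cannot have $P(\omega_+)>0>P(\omega_-)$ for all $\m U$ and $\m V$. Some $\omega_+$ or $\omega_-$ is the required instance.
\end{proof}

Now let $N<k$, so that $k\ge2$, and consider a network with a ratio head and finite error. We check that its denominator at the query has constant sign on $\mathcal C_\kappa$. Write $\X=\sqrt n\,\m O\Sig^{1/2}$, where $\m O$ has orthonormal columns and $\Sig$ ranges over a convex set. If $n>k$, this shows that $\mathcal C_\kappa$ is connected. If $n=k$, there are two components. Swapping two examples exchanges them and leaves the query row of $\m H_L$ unchanged.

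We may therefore assume that the denominator is positive. Apply Lemma~\ref{lem:sign} to the numerator. On the resulting instance, the target has absolute value $\varepsilon_L$, and the output is zero or has the opposite sign. The error is at least $\varepsilon_L$.

Finally, suppose that $N<k<n$ and that a network returns $\hat\Y$ on all full-rank datasets. Its first $n$ rows do not depend on the query. The full-rank datasets form a connected set, so we may assume that the denominator in row $n$ is positive. Take any full-rank dataset $(\X,\Y)$ with $n-1$ examples and coefficient vector $\bb$, and append $(\z,0)$ as the $n$th example. Its fitted value is
\[
\z\T(\X\T\X+\z\z\T)^{-1}\X\T\Y=\frac{\z\T\bb}{1+\z\T(\X\T\X)^{-1}\z}.
\]
The numerator in row $n$ is then a polynomial of degree at most $2N+1$ that always has the sign of $\z\T\bb$. This contradicts Lemma~\ref{lem:sign} for $n-1$ examples. Part (b) follows, and Theorem~\ref{thm:main} is proved. \qed

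\subsection{Numerical Illustration}

The values in this subsection come from the formulas above and involve no training.

\medskip\noindent
\textbf{A small case.}
Let $\kappa=3$, so that $t_1(\lambda)=2-\lambda$, and write $u=t_1(K)$. One layer of~\eqref{eq:update} gives $\m p=2u\Yb$, $\m q=-\Yb$ and $\m r=u\Yb$. The second gives
\[
\m r=\big(2T_3(u)u-2u^2+1\big)\Yb=(8u^4-8u^2+1)\Yb=T_4(u)\Yb .
\]
The errors are $\varepsilon_1=1/2$ and $\varepsilon_2=1/97$. For $L=1$ and $k=2$, the instance that is rotated in Lemma~\ref{lem:sign} has $\Sig=\diag(1,3)$, $\bb=\frac12(\sqrt3,1)\T$ and $\z=\frac12(\sqrt3,-1)\T$. Indeed $\z\T\bb=1/2$ and $\z\T\Sig\bb=0$.

\medskip\noindent
\textbf{The threshold.}
Table~\ref{tab:values} lists the optimal errors for $\kappa=100$. With $13$ features, no two-layer network has error below $0.74$, however wide it is. A three-layer network with a ratio head is exact.

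\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Depth $L$ & 1 & 2 & 3 & 4 & 5\\
\midrule
Largest $k$ solved exactly with a ratio head & 1 & 4 & 13 & 40 & 121\\
Optimal error, linear head, any $k$ & 0.980 & 0.746 & 0.146 & $6.5\cdot10^{-4}$ & $5.7\cdot10^{-11}$\\
Optimal error, ratio head, $k=13$ & 0.980 & 0.746 & 0 & 0 & 0\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:main} for $\kappa=100$, with nonzero errors rounded.}
\label{tab:values}
\end{table}

\section{Slow and Fast Memory at a Given Depth}
\label{sec:memory}

Following the literature on fast weights~\cite{schlag}, Tan and Zhao regard the weights as slow memory and the attention scores as fast memory. Their network stores a reference covariance $\Sig_0\succ0$. On a context with covariance $\Sig$, it predicts $\z\T\Sig_0^{-1}\Sig\bb$ in place of $\z\T\bb$. Theorem~\ref{thm:main} tells us how much of this distortion is unavoidable.

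\begin{corollary}
Let $\rho>1$. In~\eqref{eq:error}, replace $\mathcal C_\kappa$ by the instances with $\rho^{-1}\Sig_0\preceq\Sig\preceq\rho\Sig_0$, and replace $\|\z\|\|\bb\|$ by $\|\Sig_0^{-1/2}\z\|\|\Sig_0^{1/2}\bb\|$. Allow the weights to depend on $\Sig_0$ and $\rho$. The minimum error at depth $L$ is zero for a ratio head with $N_L\ge k$. For a linear head, or for a ratio head with $N_L<k$, it equals
\[
\frac{2\xi^{N_L}}{1+\xi^{2N_L}},\qquad \xi=\frac{\rho-1}{\rho+1}.
\]
\end{corollary}

\begin{proof}
Put $\m R=\sqrt\rho\,\Sig_0^{-1/2}$. The substitution $(\X,\z)\mapsto(\X\m R,\m R\z)$ maps the given instances bijectively onto $\mathcal C_{\rho^2}$, and it sends $\bb$ to $\m R^{-1}\bb$. It preserves the target and converts the stated normalization into that of~\eqref{eq:error}. Both the substitution and its inverse can be absorbed into $\W E$. Now apply Theorem~\ref{thm:main} with $\kappa=\rho^2$, noting that $T_j\big(\frac{\rho^2+1}{\rho^2-1}\big)=\frac12(\xi^j+\xi^{-j})$.
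\end{proof}

In this normalization, the predictor $\z\T\Sig_0^{-1}\Sig\bb$ has error $\rho-1$, which is of first order in the shift. With two, three and four layers, the Chebyshev-Transformer raises the order to $4$, $13$ and $40$. Below the critical depth, even exact knowledge of the spectrum does not improve the worst case, because all instances in Lemma~\ref{lem:sign} share the same eigenvalues. From the critical depth on, the Cramer-Transformer needs no information about the data in its weights.

\section{From Cramer-Transformer to Standard Transformer}
\label{sec:standard}

The Cramer-Transformer uses an explicit division and linear attention. We relate these to three common components.

\medskip\noindent
\textbf{1. Normalized attention.}
Normalized linear attention divides by the sum of the scores~\cite{katharopoulos}. When the regression has an intercept, this is exactly the division we need. Suppose that the first column of $\Xb$ is $\m 1$, and let $\m x_j\T$ be the rows of $\X$. By Lemma~\ref{lem:word}, $\lceil\log_3(2k-1)\rceil$ layers produce $\Xb\m M_{k-1}$. Use this block as the queries of one further, normalized head with the identity feature map, keys $\X$ and values $\Y$. Since $\frac1n\sum_j\m x_j$ is the first column of $\Sig$, and the first coordinate of $\z$ is $1$, this head returns
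\[
\frac{\sum_j(\z\T\m M_{k-1}\m x_j)\,Y_j}{\sum_j\z\T\m M_{k-1}\m x_j}=\frac{n\Delta\,\z\T\bb}{n\Delta}=\z\T\bb .
\]

\medskip\noindent
\textbf{2. Final layer normalization.}
Lemma~\ref{lem:sign} places no condition on the denominator. For $3^L<2k+1$, the lower bound $\varepsilon_L$ therefore holds whenever the output is a linear function of $\m H_L$ divided by an arbitrary positive function of the data. This includes a final LayerNorm or RMSNorm followed by a linear readout, both without bias. Since only the degree of the numerator is used, arbitrary fixed masks and additive positional encodings are covered as well.

\medskip\noindent
\textbf{3. Softmax attention.}
Prepend a zero row to $\m S$ as a start token. Let every row attend to this token and to the $n$ examples, with Softmax weights. Let the output be a linear readout of the RMSNorm $\sqrt d\,\m h/\|\m h\|$ of the final query row $\m h$. We combine Theorem~\ref{thm:main}(a) with two known devices: linearization of Softmax~\cite{vonoswald,looped} and division by normalization~\cite{akyurek}.

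\begin{corollary}
For each $k$ there are such Softmax Transformers, indexed by $\tau\in(0,1)$, with depth $\lceil\log_3(2k+1)\rceil$, width at most $(k+2)^4$ and $2k(k+2)^2$ heads in total. Their weights depend only on $k$ and $\tau$. For each $n\ge k$, their output is $\z\T\bb+O(\tau)$ as $\tau\to0$, uniformly on every compact set of full-rank instances.
\end{corollary}

\begin{proof}
Let $c_i$ be the entry of the first column in row $i$. It is $0$ at the start token and $1$ elsewhere, and no head writes to it. Consider a head of the Cramer-Transformer with query--key products $s_{ij}$ and values $\m v_j$. Replace it by two Softmax heads. The first has logits $\tau s_{ij}+c_ic_j\ln\tau$ and values $\m v_j/\tau^2$. The second has logits $c_ic_j\ln\tau$ and values $-\m v_j/\tau^2$.

At the start token the two heads cancel, so its state remains zero. At any other row $i$, their sum is
\[
\frac{\varphi(\tau,\tau)-\varphi(0,\tau)}{\tau},\qquad
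\varphi(x,y)=\frac{\sum_{j=1}^ne^{xs_{ij}}\m v_j}{1+y\sum_{j=1}^ne^{xs_{ij}}}.
\]
By Taylor's theorem, this equals $\partial_x\varphi(0,0)+O(\tau)=\sum_js_{ij}\m v_j+O(\tau)$, uniformly over bounded states. The layers~\eqref{eq:layer} are Lipschitz on bounded sets. By induction over the layers, the final state is within $O(\tau)$ of that of the Cramer-Transformer with the factor $1/n$ omitted from attention.

Omitting this factor replaces $\m G$ by $n\m G$ and multiplies~\eqref{eq:cramer} by $n^k$. The query row thus provides $P=n^k\Delta\,\z\T\bb+O(\tau)$ and $Q=n^k\Delta+O(\tau)$ as fixed linear combinations of its entries. Let the last feed-forward matrix map this row to $(Q,\tau P,0,\dots,0)$. After normalization, read the second coordinate with weight $1/(\tau\sqrt d)$. The result is $P/\sqrt{Q^2+\tau^2P^2}$. This equals $\z\T\bb+O(\tau)$, because $\Delta$ is bounded away from zero on the compact set.
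\end{proof}

In this family, higher accuracy and worse conditioning call for larger weights, but for no additional layers, heads or width.

\section{Conclusion}
\label{sec:conclusion}

One Linear Transformer with fixed weights and a final division computes OLS on all full-rank datasets, and the least depth at which this is possible is $\lceil\log_3(2k+1)\rceil$. Below that depth, or without the division, the optimal error is the Chebyshev value $\varepsilon_L$, and a network of width linear in $k$ attains it. Equation~\eqref{eq:depth} gives the required number of layers for every dimension, spectral range and accuracy.

These results concern representation in exact arithmetic. They do not show that training finds the weights, and the Faddeev--LeVerrier recursion can be unstable in floating point. The lower bounds allow normalization of the output, but not Softmax, normalization or nonlinear feed-forward maps inside the layers. It remains open whether $\varepsilon_L$ can be attained at the width $k+1$ used in~\cite{vladymyrov}, and how far the width of the exact network can be reduced at optimal depth.

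\end{document}
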